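\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathrm{Exp}}

\begin{document}
\title{Hypothesis Testing Bounds for R\'enyi Differential Privacy:\\
Beyond the Optimal One-Shot Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy definitions based on R\'enyi divergence make accounting easy, but their
guarantees must be converted before they can be read as limits on hypothesis
tests. Balle, Barthe, Gaboardi, Hsu and Sato gave the standard conversion rule
and showed that tests on a mechanism's output do not capture these definitions
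completely. Later work found the optimal rules for a single mechanism. These
rules still lose a fixed amount against the Gaussian mechanism.

In this paper we first strengthen the rule of Balle et al.\ to an equivalence.
We then show that the optimal one-shot rules can be beaten for compositions,
using only the R\'enyi bounds of the steps. Every adaptive composition of
$n\ge\rho$ mechanisms, each $(\rho/n)$-zCDP, is $\mu$-GDP with no additive error
for $\mu^2=2\rho(1+\frac{\rho}{5n})(1+\frac{4+\log(2n+1)}{4n})$. The best
previous bound was never below $\pi\rho$. We prove that the optimal value is
$\mu^2=2\rho(1+\frac{\log n}{6n}+O(\frac1n))$. The upper bound extends to
truncated CDP, to R\'enyi DP of a single order, and to adaptively chosen budgets.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits the influence of one person's data on a
published result. Its meaning is clearest in the language of hypothesis
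testing~\cite{WZ,KOV,DRS}: the privacy parameters specify which error rates are
out of reach for someone who tries to tell two adjacent datasets apart.
Algorithms with many steps, however, are often analyzed with R\'enyi
differential privacy (RDP)~\cite{Mironov}, zero-concentrated differential privacy
(zCDP)~\cite{BS} or its truncated version (tCDP)~\cite{BDRS}. The analyst adds up
the budgets of the steps and converts the total into a statement about tests.

Balle, Barthe, Gaboardi, Hsu and Sato~\cite{BBGHS} studied this conversion. They
proved that R\'enyi divergence is not $2$-generated, that is, it can exceed its
largest value over all binary decision rules. They also derived the conversion
from RDP to $(\eps,\delta)$-DP that is now standard (see also~\cite{CKS}). For a
single mechanism the problem has since been solved. Asoodeh et al.~\cite{ALCKS}
found the optimal rule for one order. Riess et al.~\cite{Riess}, proving a
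conjecture of~\cite{ZDW}, found it for a whole curve of orders. Chen, Pandey and
Awan~\cite{CPA} found the optimal conversion from $\rho$-zCDP to Gaussian
differential privacy ($\mu$-GDP). Their $\mu^2$ lies between $\pi\rho$ and
$8\rho$, whereas the Gaussian mechanism has $\mu^2=2\rho$. They show that it
helps to convert each step before composing, but the result is still at least
$\pi\rho$.

These optimality results are witnessed by mechanisms that spend the whole budget
on one bit. A composition of small steps cannot do that, and one expects it to
behave more like a Gaussian mechanism. Central limit theorems for
privacy~\cite{DRS,Tran} support this expectation, but they need further
information on the moments of the privacy loss. They also carry an additive
error, of order $n^{-1/2}$ or larger after $n$ steps, which swamps the values of
$\delta$ used in practice.

In this work we prove a Gaussian comparison that has no additive error and uses
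only the R\'enyi guarantees of the steps. The usual argument fixes one order for
the entire composition. We choose a new order at each step, as a function of the
privacy loss so far and of the remaining budget. The loss from conversion then
drops from a constant fraction of the total budget to the budget of
logarithmically many steps.

Our results are the following.
\begin{enumerate}
\item[(1)] The conclusion of the conversion theorem of~\cite{BBGHS} remains true
when the tester also receives a fixed piece of side information. In this form it
is equivalent to RDP (Theorem~\ref{thm:equiv}).
\item[(2)] We give a closed-form conversion for compositions of tCDP mechanisms,
whose budgets may be chosen adaptively (Theorem~\ref{thm:main}). It covers RDP of
a single order (Corollary~\ref{cor:rdp}). For zCDP with $n$ equal budgets of size
at most $1$, it improves on~\cite{CPA} for every $n\ge6$
(Corollary~\ref{cor:gdp}).
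\item[(3)] For zCDP we determine the optimal conversions to GDP and to
$(\eps,\delta)$-DP up to $O(1/n)$ (Theorem~\ref{thm:sharp}). The exact overhead is
the budget of $\frac16\log n+O(1)$ steps. It follows that, at every $\eps$, our
rule beats every conversion of the total budget once $n$ is large
(Corollary~\ref{cor:beat}).
\end{enumerate}

\section{Background: tests, R\'enyi divergences, and conversions}

\subsection{Privacy profiles}

A mechanism $\M$ maps each input to a distribution on a standard Borel space.
Inputs carry a symmetric adjacency relation, and all maps are assumed measurable.
For a pair $(P,Q)$ of distributions, the \emph{privacy loss} is
$Z=\log(dP/dQ)$, viewed under $P$ as a random variable in $(-\infty,\infty]$. The
\emph{privacy profile} of the pair is
\begin{equation}\label{eq:profile}
\Delta^\eps(P\|Q)=\sup_S\,\bigl(P(S)-e^\eps Q(S)\bigr)=\E_P\,(1-e^{\eps-Z})_+,
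\qquad \eps\in\R .
\end{equation}
So $\Delta^\eps(P\|Q)\le\delta$ means that every test of the null hypothesis $P$
against $Q$, with Type~I error $x$ and Type~II error $y$, obeys
$1-x\le e^\eps y+\delta$. A mechanism is \emph{$(\eps,\delta)$-DP} if this holds
for its output distributions on all adjacent inputs.

Let $\Phi$ be the standard normal distribution function. The pair
$(N(\sqrt{2t},1),N(0,1))$ has profile
\[
G_t(\eps)=\Phi\Bigl(\frac{t-\eps}{\sqrt{2t}}\Bigr)
-e^\eps\,\Phi\Bigl(\frac{-t-\eps}{\sqrt{2t}}\Bigr),
\qquad G_0(\eps)=(1-e^\eps)_+ .
\]
A mechanism is \emph{$\mu$-GDP} exactly when it is
$(\eps,G_{\mu^2/2}(\eps))$-DP for all $\eps\ge0$ \cite[Cor.~2.13]{DRS}.

\subsection{R\'enyi-based definitions and their known conversions}

For $\alpha>1$, the R\'enyi divergence is
$D^\alpha(P\|Q)=\frac1{\alpha-1}\log\E_P\,e^{(\alpha-1)Z}$.

\begin{definition}[\cite{Mironov,BS,BDRS}]
A pair $(P,Q)$ is \emph{$(\alpha,\rho)$-RDP} if $D^\alpha(P\|Q)$ and
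$D^\alpha(Q\|P)$ are both at most $\rho$. For $\omega\in(1,\infty]$, it is
\emph{$(\rho,\omega)$-tCDP} if it is $(\alpha,\alpha\rho)$-RDP for all
$1<\alpha<\omega$. The case $\omega=\infty$ is \emph{$\rho$-zCDP}. A mechanism
has one of these properties if $(\M(x_0),\M(x_1))$ has it for all adjacent
$x_0,x_1$.
\end{definition}

We will compare our bounds with the next two results. The first is
Theorem~21 of~\cite{BBGHS}, solved for $\delta$. Put
$c_\alpha=\frac1\alpha(1-\frac1\alpha)^{\alpha-1}$.

\begin{theorem}[\cite{BBGHS}]\label{thm:old}
An $(\alpha,\rho)$-RDP mechanism is
$(\eps,\,c_\alpha e^{(\alpha-1)(\rho-\eps)})$-DP for all $\eps\ge0$.
\end{theorem}

\begin{theorem}[{\cite[Thms.~6 and 7]{CPA}}]\label{thm:cpa}
The least $\mu$ such that every $\rho$-zCDP mechanism is $\mu$-GDP is
$2\Phi^{-1}(1/(1+e^{-u}))$, where $u\ge0$ solves $u\tanh(u/2)=\rho$. It satisfies
$\pi\rho\le\mu^2\le8\rho$.
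\end{theorem}

The ratio $\pi/2$ between $\pi\rho$ and $2\rho$ also appears in the sharp
convex-order comparison of one sub-Gaussian variable with a
Gaussian~\cite{Zhang}.

An \emph{adaptive composition} of $n$ steps outputs $(y_1,\dots,y_n)$, where
$y_i$ is drawn from $\M_i(x,y_{<i})$. We say that step $i$ has a privacy property
if $\M_i(\cdot,y_{<i})$ has it for every history $y_{<i}$. For fixed adjacent
inputs, let $Z_i$ be the privacy loss of step $i$ given its history, and let
$S_i=Z_1+\dots+Z_i$. The privacy loss of the composition is $S_n$, so its profile
is $\E\,G_0(\eps-S_n)$. Here and below, the expectation is taken under the first
input.

\section{Excess profiles}

\subsection{Definition and basic properties}

All pairs in this section are mutually absolutely continuous, as RDP pairs always
are. The following function measures how far the profile of a pair lies above
that of two equal distributions.

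\begin{definition}
The \emph{excess profile} of $(P,Q)$ and its Laplace transform are
\[
w(z)=e^{-z/2}\bigl(\Delta^z(P\|Q)-G_0(z)\bigr)\ge0,
\qquad W(\theta)=\int_\R e^{\theta z}w(z)\,dz .
\]
\end{definition}

The next lemma is a form of the known integral representation of
$f$-divergences~\cite{LV}; see~\cite{BBG} for its use with privacy profiles.

\begin{lemma}\label{lem:taylor}
Let $F\in C^2(\R)$ satisfy $F''(u)-F'(u)=e^{u/2}\gamma(u)$ with $\gamma\ge0$. Then
\[
\E_P\,F(\eps-Z)=F(\eps)+e^{\eps/2}\,(w*\gamma)(\eps).
\]
\end{lemma}
\begin{proof}
Put $L=dP/dQ$ and $f(x)=xF(\eps-\log x)$. The left side is $\E_Qf(L)$, and
$f''(x)=(F''-F')(\eps-\log x)/x\ge0$. Taylor's formula at $1$, Tonelli's theorem
and $\E_QL=1$ give
\[
\E_Qf(L)=f(1)+\int_0^\infty f''(x)\bigl(\E_Q(L-x)_+-(1-x)_+\bigr)\,dx .
\]
Now substitute $x=e^z$.
\end{proof}

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(a)] A pair is $(\rho,\omega)$-tCDP if and only if
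$W(\theta)\le\int_0^\rho e^{s(\theta^2-1/4)}ds$ whenever
$\frac12<|\theta|<\omega-\frac12$.
\item[(b)] In that case $W(\theta)\le\int_0^\rho e^{s\theta^2}ds$ for all
$|\theta|<\omega-\frac12$.
\item[(c)] An $(\alpha,\rho)$-RDP pair is $(\kappa,\alpha)$-tCDP with
$\kappa=(e^{(\alpha-1)\rho}-1)/(\alpha(\alpha-1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:taylor} at $\eps=0$ to $F(u)=e^{(1/2-\theta)u}$, with
$\theta=\pm(\alpha-\frac12)$. Since $\theta^2-\frac14=\alpha(\alpha-1)$, we get
\[
W(\alpha-\tfrac12)=\frac{e^{(\alpha-1)D^\alpha(P\|Q)}-1}{\alpha(\alpha-1)},\qquad
W(\tfrac12-\alpha)=\frac{e^{(\alpha-1)D^\alpha(Q\|P)}-1}{\alpha(\alpha-1)} .
\]
This proves (a). The function $W$ is convex, so
$W(\theta)\le\max\{W(\theta'),W(-\theta')\}$ for $|\theta|\le\theta'$. Letting
$\theta'\downarrow\frac12$ gives $W\le\rho$ on $[-\frac12,\frac12]$, and (b)
follows. Under the hypothesis of (c), taking $\theta'=\alpha-\frac12$ gives
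$W\le\kappa$ on $[-\theta',\theta']$, and (a) applies.
\end{proof}

\subsection{Reference profiles}

We will compare compositions with a family of functions $G_t^\omega$, $t>0$. Set
$G^\infty_t=G_t$, and for finite $\omega$ set
\begin{equation}\label{eq:Gomega}
G^\omega_t(\eps)=G_t(\eps)+\frac{e^{\omega(\omega-1)t}}{2\omega-1}
\left[e^{-(\omega-1)\eps}\,\Phi\Bigl(\frac{\eps-(2\omega-1)t}{\sqrt{2t}}\Bigr)
+e^{\omega\eps}\,\Phi\Bigl(\frac{-\eps-(2\omega-1)t}{\sqrt{2t}}\Bigr)\right].
\end{equation}
Write $p_t(z)=(4\pi t)^{-1/2}e^{-z^2/(4t)}$ and $\theta_0=\omega-\frac12$. Let
$\nu$ be the Laplace law with density $\frac{\theta_0}2e^{-\theta_0|z|}$, or the
point mass at $0$ if $\omega=\infty$. Put $f_t=p_t*\nu$.

\begin{lemma}\label{lem:heat}
We have
$\partial_tG_t^\omega=(\partial_\eps^2-\partial_\eps)G_t^\omega
=\bigl(1-\frac1{4\theta_0^2}\bigr)e^{\eps/2-t/4}f_t(\eps)$.
\end{lemma}
\begin{proof}
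For $G_t$, direct differentiation shows that both derivatives equal
$p_t(\eps-t)=e^{\eps/2-t/4}p_t(\eps)$. Completing the square in $p_t*\nu$ shows
that the second term of~\eqref{eq:Gomega} is
$\theta_0^{-2}e^{\eps/2-t/4}f_t(\eps)$. Because $\partial_tf_t=f_t''$, both
operators send this term to $\theta_0^{-2}e^{\eps/2-t/4}(f_t''-f_t/4)$. It remains
to use $f_t''=\theta_0^2(f_t-p_t)$.
\end{proof}

\subsection{Absorbing one step}

The next lemma is the core of the paper. When $\rho$ is small compared with $t$
and with $1$, it says that a step of budget $\rho$ raises the parameter $t$ of a
reference profile by only slightly more than $\rho$, for all $\eps$ at once.

\begin{lemma}\label{lem:step}
Let $(P,Q)$ be $(\rho,\omega)$-tCDP. Let $t>0$ and $h\ge0$ satisfy
\begin{equation}\label{eq:cond}
\int_0^h e^{-s/4}(1+s/t)^{-1/2}\,ds\ \ge\ \rho .
\end{equation}
Then $\E_P\,G^\omega_t(\eps-Z)\le G^\omega_{t+h}(\eps)$ for every $\eps\in\R$.
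\end{lemma}
\begin{proof}
Since $G_t^\omega$ increases with $t$, we may assume that $\rho>0$ and
that~\eqref{eq:cond} is an equality. By Lemmas~\ref{lem:taylor}
and~\ref{lem:heat}, we must prove
\begin{equation}\label{eq:goal}
(w*f_t)(\eps)\le\int_0^he^{-s/4}f_{t+s}(\eps)\,ds .
\end{equation}

\emph{Choice of the order.} The function $f_t$ is even, and it is log-concave
because convolution preserves log-concavity. So $\theta(u)=-f_t'(u)/f_t(u)$ is
continuous, odd and nondecreasing. Also $|\theta(u)|<\theta_0$, because the
derivative of the Laplace density is $\pm\theta_0$ times that density and both
signs occur. Let $\pi_\theta$ be the probability law on $[0,\rho]$ with density
proportional to $e^{\sigma\theta^2}$, and let $m(\theta)$ be its mean. The map
$u\mapsto u+2\theta(u)\,m(\theta(u))$ is continuous and tends to $\pm\infty$ as
$u\to\pm\infty$. We can therefore fix $u$ such that
\[
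\eps=u+2\theta m,\qquad\text{where }\theta=\theta(u)\text{ and }m=m(\theta).
\]

\emph{The left side.} Log-concavity gives
$f_t(\eps-z)\le f_t(u)e^{-\theta(2\theta m-z)}$. By Lemma~\ref{lem:W}(b),
\begin{equation}\label{eq:left}
(w*f_t)(\eps)\le f_t(u)\,e^{-2m\theta^2}\int_0^\rho e^{\sigma\theta^2}d\sigma .
\end{equation}

\emph{The right side.} We use a Harnack-type estimate for the heat equation
(compare~\cite{LY}). Let $Y$ have law $p_t(u-y)\,\nu(dy)/f_t(u)$, and put
$U=u-Y$. Then $\E U=2t\theta$, and
\[
f_{t+s}(\eps)=f_t(u)\,(1+s/t)^{-1/2}\;
\E\exp\Bigl(\frac{U^2}{4t}-\frac{(U+2\theta m)^2}{4(t+s)}\Bigr).
\]
The exponent is convex in $U$. By Jensen's inequality, the expectation is at
least $\exp(\theta^2[t-(t+m)^2/(t+s)])$. Change variables to
$\sigma=\int_0^se^{-s'/4}(1+s'/t)^{-1/2}ds'$, and write $\xi=1+\sigma/(2t)$.
Dropping the factor $e^{-s'/4}$ shows that $\xi\le\sqrt{1+s/t}$, that is,
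$t+s\ge t\xi^2$. Hence
\begin{equation}\label{eq:right}
\int_0^he^{-s/4}f_{t+s}(\eps)\,ds\ \ge\
f_t(u)\int_0^\rho\exp\Bigl(\theta^2\Bigl[t-\frac{(t+m)^2}{t\xi^2}\Bigr]\Bigr)d\sigma .
\end{equation}

\emph{Comparison.} Let $\sigma$ have law $\pi_\theta$, so that
$\E[2\xi-1]=1+m/t$. The right side of~\eqref{eq:right}, divided by that
of~\eqref{eq:left}, equals
\[
\E\exp\Bigl(\theta^2\Bigl[t+2m-\sigma-\frac{(t+m)^2}{t\xi^2}\Bigr]\Bigr)
\ \ge\ \exp\Bigl(\theta^2(t+m)\bigl(1-\E[2\xi-1]\,\E[\xi^{-2}]\bigr)\Bigr),
\]
again by Jensen's inequality. It remains to show that
$\E[2\xi-1]\,\E[\xi^{-2}]\le1$. Put $B=1+\rho/(2t)$. The density of $\xi$ on
$[1,B]$ is nondecreasing, so its law is a mixture of uniform laws on intervals
$[c,B]$ with $1\le c<B$. Under such a uniform law,
\[
B\,\E[\xi^{-2}]+\frac{\E[2\xi-1]}B=\frac1c+\frac{c+B-1}{B}
=2-(c-1)\Bigl(\frac1c-\frac1B\Bigr)\le2 .
\]
This bound is linear in the law, so it holds for the mixture. Two nonnegative
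numbers with sum at most $2$ have product at most $1$, which
proves~\eqref{eq:goal}.
\end{proof}

\section{A complete hypothesis testing interpretation of RDP}

Before turning to compositions, we strengthen Theorem~\ref{thm:old} under its
original hypothesis. Let $\Ex_\lambda$ be the exponential law with rate
$\lambda$. Besides the output of the mechanism, give the tester one independent
sample, drawn from $\Ex_{\alpha-1}$ under the null hypothesis and from
$\Ex_\alpha$ under the alternative. This side information does not depend on the
mechanism or on $\rho$.

\begin{theorem}\label{thm:equiv}
For any pair $(P,Q)$, any $\alpha>1$ and any $\rho\ge0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $D^\alpha(P\|Q)\le\rho$.
\item[(b)] Every test of $P\otimes\Ex_{\alpha-1}$ against $Q\otimes\Ex_\alpha$
has errors $(x,y)$ with $1-x\le(e^\rho y)^{1-1/\alpha}$.
\item[(c)] $\Delta^\eps(P\otimes\Ex_{\alpha-1}\|Q\otimes\Ex_\alpha)
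\le c_\alpha e^{(\alpha-1)(\rho-\eps)}$ for all $\eps\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be the profile of $(\Ex_{\alpha-1},\Ex_\alpha)$, with $H(-\infty)=1$. The
likelihood ratio of this pair is increasing, so half-lines are optimal
in~\eqref{eq:profile}. Thus
$H(\eps)=\max_{0\le y\le1}(y^{1-1/\alpha}-e^\eps y)$. The maximum over all
$y\ge0$ is $c_\alpha e^{-(\alpha-1)\eps}$, attained at
$y=((1-1/\alpha)e^{-\eps})^\alpha$. So
$H(\eps)\le c_\alpha e^{-(\alpha-1)\eps}$ for all $\eps$, with equality for
$\eps\ge0$. Privacy losses add, so the profile of the product pair is
$\E_PH(\eps-Z)$.

If (a) holds, then $\E_PH(\eps-Z)\le c_\alpha e^{(\alpha-1)(\rho-\eps)}$ for all
real $\eps$. This is equivalent to (b), because the lines
$y\mapsto e^\eps y+c_\alpha e^{(\alpha-1)(\rho-\eps)}$ are the tangents of the
concave function $(e^\rho y)^{1-1/\alpha}$. In particular, (b) implies (c). If
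(c) holds, Fatou's lemma gives
\[
c_\alpha\,\E_P\,e^{(\alpha-1)Z}
\le\liminf_{\eps\to\infty}e^{(\alpha-1)\eps}\,\E_PH(\eps-Z)
\le c_\alpha e^{(\alpha-1)\rho},
\]
which is (a).
\end{proof}

Tests that ignore the extra sample recover Theorem~\ref{thm:old}, and the curve
in (b) is the one used to prove it in~\cite{BBGHS}. So although R\'enyi
divergence is not $2$-generated, binary tests do characterize it once the side
information is added. The limit in the proof is a simple case of Breiman's lemma
on tails of products~\cite{Breiman}. Earlier testing interpretations of R\'enyi
divergence use many independent copies of the pair~\cite{Csiszar,MPST}; here one
copy is enough.

\section{Applications to composition}

\subsection{Conversion from tCDP to DP}

For $b\ge0$ and $0<r\le1$, define
\[
\tau(b,r)=\Bigl(1+\frac r5\Bigr)
\Bigl(b+r+\frac r4\log\Bigl(1+\frac{2b}{r}\Bigr)\Bigr).
\]
Note that $\tau(b,r)\to b$ as $r\to0$.

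\begin{lemma}\label{lem:budget}
If $0\le x\le r\le1$ and $b\ge0$, then $t=\tau(b,r)$ and
$h=\tau(b+x,r)-\tau(b,r)$ satisfy~\eqref{eq:cond} with $\rho=x$.
\end{lemma}
\begin{proof}
Assume $x>0$. Put $K=1+r/5$, $a=b+r$ and $y=x+x^2/(4a)\le5r/4$. Then $t\ge Ka$.
The inequality $\log(1+u)\ge u/(1+u/2)$ gives
\[
\frac hK=x+\frac r4\log\Bigl(1+\frac x{b+r/2}\Bigr)\ge x+\frac{rx}{4a}\ge y .
\]
So the integral in~\eqref{eq:cond} is at least
$K\int_0^ye^{-Ks/4}(1+s/a)^{-1/2}ds$. Both factors of this integrand decrease,
and $\int_0^y(1+s/a)^{-1/2}ds=x$. By Chebyshev's integral inequality, the
expression is at least $Kx(1-e^{-v})/v$, where $v=Ky/4\le3r/8$. Finally,
\[
\frac v{1-e^{-v}}=\frac v2+\frac v2\coth\frac v2\le1+\frac v2+\frac{v^2}{12}
\le1+\frac{51}{256}\,r\le K. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\omega\in(1,\infty]$ and $0<r\le1$. Consider an adaptive composition whose
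$i$-th step is $(\rho_i,\omega)$-tCDP, where $\rho_i$ may depend on the earlier
outputs. Suppose that along every history $\rho_i\le r$ for all $i$, and
$\sum_i\rho_i\le\rho$. Then the composition is
\[
\bigl(\eps,\;G^\omega_{\tau(\rho,r)}(\eps)\bigr)\text{-DP for every }\eps\ge0 .
\]
\end{theorem}
\begin{proof}
Fix adjacent inputs. Put $b_i=\rho-\rho_1-\dots-\rho_i\ge0$ and
$N_i=G^\omega_{\tau(b_i,r)}(\eps-S_i)$. The history $y_{<i}$ determines
$S_{i-1}$, $\rho_i$ and $b_i$. Lemmas~\ref{lem:step} and~\ref{lem:budget}
therefore give
\[
\E[N_i\mid y_{<i}]\le G^\omega_{\tau(b_i+\rho_i,r)}(\eps-S_{i-1})=N_{i-1}.
\]
Since $G_0\le G_t\le G_t^\omega$, we conclude that
$\E\,G_0(\eps-S_n)\le\E N_n\le N_0=G^\omega_{\tau(\rho,r)}(\eps)$.
\end{proof}

The supermartingale argument follows the R\'enyi filter of Feldman and
Zrnic~\cite{FZ}, with the reference profile in place of an exponential.
Exchanging steps for Gaussian ones, one at a time, is Lindeberg's method, which
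was used for martingales in~\cite{Bolthausen}. The new ingredient is
Lemma~\ref{lem:step}, which pays for each exchange in variance and leaves no
additive error.

\subsection{Conversion from RDP to DP}

Lemma~\ref{lem:W}(c) and Theorem~\ref{thm:main} give a rule that needs only one
order. For simplicity we state it for equal budgets.

\begin{corollary}\label{cor:rdp}
Let each of the $n$ steps of an adaptive composition be $(\alpha,\rho/n)$-RDP,
and suppose that $\kappa=(e^{(\alpha-1)\rho/n}-1)/(\alpha(\alpha-1))$ lies in
$(0,1]$. Then the composition is $(\eps,G^\alpha_t(\eps))$-DP for all $\eps\ge0$,
where $t=\tau(n\kappa,\kappa)$. For fixed $\alpha$ and $\rho$, we have
$t=\rho/\alpha+O(\frac{\log n}n)$.
\end{corollary}

To see the gain, take the limiting value $t=\rho/\alpha$, and let
$\eps=(2\beta-1)t$ with $1<\beta<\alpha$. From~\eqref{eq:profile},
\[
G_t(\eps)=\frac{e^{-(\beta-1)^2t}}{\sqrt{4\pi t}}
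\int_0^\infty(1-e^{-u})\,e^{-(\beta-1)u-u^2/(4t)}\,du ,
\]
and the integral increases to $1/(\beta(\beta-1))$ as $t\to\infty$. Applying
$\Phi(-u)\le\Phi'(u)/u$ in~\eqref{eq:Gomega} then gives
\[
G_t^\alpha(\eps)\le
\Bigl(\frac1{\beta(\beta-1)}+\frac1{(\alpha-\beta)(\alpha+\beta-1)}\Bigr)
\frac{e^{-(\beta-1)^2t}}{\sqrt{4\pi t}} .
\]
Theorem~\ref{thm:old} gives $c_\alpha e^{(\alpha-\beta)^2t}e^{-(\beta-1)^2t}$,
which is larger by a factor exponential in $t$. A composition of Gaussian
mechanisms meets the hypothesis and has profile $G_t$. So for fixed
$\alpha,\beta$ and large $t$, our limiting bound is optimal up to a constant
factor. For $\eps$ far above $(2\alpha-1)t$, Theorem~\ref{thm:old} is the better
bound, and one should take the smaller of the two.

\subsection{Conversion from zCDP to Gaussian differential privacy}

The case $\omega=\infty$ of Theorem~\ref{thm:main} reads as follows.

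\begin{corollary}\label{cor:gdp}
An adaptive composition of zCDP steps, with budgets at most $r\le1$ that sum to
at most $\rho$, is $\sqrt{2\tau(\rho,r)}$-GDP. For $n\ge\rho$ steps of budget
$\rho/n$, it is $\mu$-GDP with
\[
\mu^2=2\rho\Bigl(1+\frac\rho{5n}\Bigr)\Bigl(1+\frac{4+\log(2n+1)}{4n}\Bigr).
\]
\end{corollary}

For $n\ge\max\{6,\rho\}$ this is less than $3.06\,\rho$, and it tends to $2\rho$.
Theorem~\ref{thm:cpa} gives at least $\pi\rho$, whether it is applied to the
total budget or to each step.

\subsection{A numerical illustration}

The table shows bounds on $\delta$ at $\eps=5$, rounded to two digits. The last
three columns use Corollaries~\ref{cor:gdp} and~\ref{cor:rdp}. In both rows, a
composition of Gaussian mechanisms attains $5.8\cdot10^{-7}$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Each step is & Theorem~\ref{thm:old} & $n=100$ & $n=1000$ & $n\to\infty$\\
\midrule
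$\frac1{2n}$-zCDP & $2.9\cdot10^{-6}$ & $8.0\cdot10^{-7}$ & $6.0\cdot10^{-7}$
& $5.8\cdot10^{-7}$\\[2pt]
$(10,\frac5n)$-RDP & $3.9\cdot10^{-2}$ & $1.7\cdot10^{-5}$ & $1.1\cdot10^{-6}$
& $8.2\cdot10^{-7}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, Theorem~\ref{thm:old} is optimized over the order. The optimal
rules of~\cite{ALCKS,Riess} barely change that column. Indeed, consider binary
pairs in which one outcome has $P$-probability $p$ and likelihood ratio $L$. The
choices $(p,L)=(1.6\cdot10^{-5},180)$ and $(0.38,e^5/0.9)$ meet the two total
budgets, and they have $\delta\ge2.8\cdot10^{-6}$ and $\delta=3.8\cdot10^{-2}$.

\section{The optimal conversion for composed zCDP}

Corollary~\ref{cor:gdp} pays for about $\frac14\log n$ extra steps. We now show
that the logarithm is necessary, and we find its exact coefficient. Fix $\rho>0$,
and consider all adaptive compositions of $n$ steps that are each
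$(\rho/n)$-zCDP. Let $\mu_n$ be the least $\mu$ for which all of them are
$\mu$-GDP. Let $\delta_n(\eps)$ be the least $\delta$ for which all of them are
$(\eps,\delta)$-DP.

\begin{theorem}\label{thm:sharp}
As $n\to\infty$,
\begin{align*}
\mu_n^2&=2\rho\Bigl(1+\frac{\log n}{6n}+O\Bigl(\frac1n\Bigr)\Bigr),\\
\delta_n(\eps)&=G_\rho(\eps)
+\frac{\log n}{6n}\sqrt{\frac\rho{4\pi}}\;e^{-(\eps-\rho)^2/(4\rho)}
+O\Bigl(\frac1n\Bigr).
\end{align*}
The implied constants depend only on $\rho$. In particular, they do not depend on
$\eps\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app}. The lower bound uses steps that each release
one bit by asymmetric randomized response. The asymmetry is tuned to the gap
between $\eps$ and the privacy loss so far. With $j$ steps left, such a step acts
like a Gaussian step whose budget is larger by a factor of about $1+\frac1{6j}$,
and these gains add up to $\frac16\log n$. Adaptive choices of asymmetric
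randomized response also govern the composition of bounded-range
mechanisms~\cite{DDR}.

The best bound that can be derived from the total zCDP budget alone is
$\delta_1(\eps)$. This is the one-shot optimum studied in~\cite{Riess}.

\begin{corollary}\label{cor:beat}
For every $\rho>0$ and $\eps\ge0$, we have
$G_{\tau(\rho,\rho/n)}(\eps)<\delta_1(\eps)$ for all large $n$.
\end{corollary}
\begin{proof}
Budgets in zCDP add under adaptive composition~\cite{BS}, so
$\delta_1\ge\delta_m$ for all $m$. By Theorem~\ref{thm:sharp},
$\delta_m(\eps)>G_\rho(\eps)$ for large $m$. Hence $\delta_1(\eps)>G_\rho(\eps)$,
while $G_{\tau(\rho,\rho/n)}(\eps)\to G_\rho(\eps)$.
\end{proof}

\section{Conclusion}

The conversion theorem of~\cite{BBGHS} becomes a characterization of RDP when the
tester is given one extra exponential sample. For compositions, a bound on the
largest step gives conversions that the total budget alone cannot give. For zCDP
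the remaining overhead is the budget of $\frac16\log n+O(1)$ steps. We have not
determined the optimal conversion for finite $\omega$. Our lower bound relies on
adaptivity, and we do not know the overhead for non-adaptive compositions.

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}

We first solve a rescaled one-step problem to second order, and then sum over the
steps. The letter $C$ denotes a positive constant that may change from line to
line. It is absolute in Sections~\ref{app:tents} and~\ref{app:step}, and it may
depend on $\rho$ afterwards. We often use the following fact:
\begin{equation}\label{eq:mono}
s\mapsto\sqrt s\,p_s(x)\quad\text{is nondecreasing for every }x .
\end{equation}

\subsection{Extremal tents}\label{app:tents}

Put $\bar v=\int_0^1p_s\,ds$. Its Laplace transform is
$\bar V(\theta)=\int_0^1e^{s\theta^2}ds$. Let $\mathcal C$ be the class of
functions $v\ge0$ on $\R$ such that $v(z)+|z|/2$ is convex and the Laplace
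transform $V$ of $v$ satisfies $V\le\bar V$ on $\R$.

For $a,b>0$, the \emph{tent} on $[-a,b]$ is the function
\begin{equation}\label{eq:tent}
z\mapsto\frac{(a+\min\{z,0\})\,(b-\max\{z,0\})}{a+b}\qquad(-a\le z\le b),
\end{equation}
extended by $0$. Adding $|z|/2$ to it gives a convex function that is affine on
$[-a,b]$. Its Laplace transform is $(\E e^{\theta X}-1)/\theta^2$, where $X$ is
the centered variable with values $-a$ and $b$.

We use the two-point laws that are extremal in the Kearns--Saul
inequality~\cite{KS}. For $k\in\R$, let
\[
\eta=\sqrt{2k\coth k},\qquad a=\eta(1-\tanh k),\qquad b=\eta(1+\tanh k),
\qquad\lambda=2k/\eta ,
\]
with values at $k=0$ defined by continuity. Then $\lambda^2=2k\tanh k$, and
$k\mapsto\lambda$ is an increasing homeomorphism of $\R$. Write $v_\lambda$ for
the corresponding tent and $V_\lambda$ for its Laplace transform.

\begin{lemma}\label{lem:tent}
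The function $R=\bar V-V_\lambda$ is nonnegative, and
$R(\lambda)=R'(\lambda)=0$. Moreover $R''(\lambda)=4e^{\lambda^2}\chi(\lambda)$,
where $\chi\le\frac16$ everywhere and $\chi(\lambda)\ge\frac16-C\lambda^2$ for
$|\lambda|\le1$.
\end{lemma}
\begin{proof}
We have $R(\theta)=(e^{\theta^2}-e^{\psi(\theta)})/\theta^2$, where
\[
\psi(\theta)=\log\E e^{\theta X}
=\eta\theta\tanh k+\log\cosh(\eta\theta-k)-\log\cosh k .
\]
Concavity of $u\mapsto\log\cosh\sqrt u$ gives the standard bound
$\log\cosh y\le\log\cosh k+\frac{\tanh k}{2k}(y^2-k^2)$, with equality at $y=k$.
Hence $\psi(\theta)\le\theta^2$, with equality at $\theta=\lambda$. For
$\lambda\ne0$ it follows that $R(\lambda)=R'(\lambda)=0$, and
\[
\chi(\lambda)=\frac{2-\psi''(\lambda)}{4\lambda^2}
=\frac{\sinh2k-2k}{4k(\cosh2k-1)} .
\]
For $\lambda=0$ we have
$R(\theta)=(e^{\theta^2}-\cosh\sqrt2\theta)/\theta^2=\theta^2/3+O(\theta^4)$, so
$\chi(0)=\frac16$. Comparing Taylor coefficients shows that
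$3(\sinh l-l)\le l(\cosh l-1)$ for $l\ge0$, so $\chi\le\frac16$. The same
expansion gives $\chi=\frac16-O(k^2)$.
\end{proof}

\subsection{One step, to second order}\label{app:step}

\begin{lemma}\label{lem:second}
There are absolute constants $C$ and $t_0\ge2$ such that the following hold for
all $t\ge t_0$ and $x\in\R$.
\begin{enumerate}
\item[(a)] Every $v\in\mathcal C$ satisfies
$(v*p_t)(x)\le\int_0^{1+1/(6t)+C/t^2}p_{t+s}(x)\,ds$.
\item[(b)] Some $\lambda\in[-1,1]$ satisfies
$(v_\lambda*p_t)(x)\ge\int_0^{1+1/(6t)}p_{t+s}(x)\,ds-Ct^{-2}p_{3t}(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x=2t\lambda+z_0$, and put
$N=(4\pi t)^{-1/2}e^{-t\lambda^2-\lambda z_0}$. Completing squares gives
\begin{align}
p_t(x-z)&=N\,e^{\lambda z}\,e^{-(z-z_0)^2/(4t)},\label{eq:sq1}\\
p_{t+s}(x)&=N\,e^{s\lambda^2}(1+s/t)^{-1/2}\,
e^{-(z_0-2s\lambda)^2/(4(t+s))}.\label{eq:sq2}
\end{align}
Let $\lambda$ and $z_0$ range over bounded sets. Apply
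$|e^{-y}-1+y|\le y^2/2$, valid for $y\ge0$, to the last factor
of~\eqref{eq:sq1}. Since $R(\lambda)=R'(\lambda)=0$, we obtain
\[
((v_\lambda-\bar v)*p_t)(x)=N\Bigl(\frac{R''(\lambda)}{4t}+O(t^{-2})\Bigr).
\]
Also $\bar v*p_t=\int_0^1p_{t+s}\,ds$, and~\eqref{eq:sq2} gives
$p_{t+s}(x)=Ne^{\lambda^2}(1+O(1/t))$ for $1\le s\le1+1/t$. So, uniformly in
$c\in[0,1]$,
\begin{equation}\label{eq:expand}
(v_\lambda*p_t)(x)-\int_0^{1+c/t}p_{t+s}(x)\,ds
=\frac{Ne^{\lambda^2}}t\Bigl(\chi(\lambda)-c+O(1/t)\Bigr).
\end{equation}

\emph{Part (b).} If $|x|\le2t$, take $\lambda=x/(2t)$, $z_0=0$ and $c=\frac16$.
Then $N=p_t(x)$. By Lemma~\ref{lem:tent}, the right side of~\eqref{eq:expand} is
at least $-Ct^{-2}(1+x^2/t)\,p_t(x)\ge-Ct^{-2}p_{3t}(x)$. If $|x|>2t$, then
by~\eqref{eq:mono} the integral in (b) is at most
$Cp_{2t}(x)\le Ce^{-t/6}p_{3t}(x)$, so any $\lambda$ will do.

\emph{Part (a) for $|x|\ge12t$.} Take $\lambda=x/(2t+2)$ and $z_0=2\lambda$, so
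that $|\lambda|\ge3$. By~\eqref{eq:sq1}, $(v*p_t)(x)\le N\bar V(\lambda)$.
By~\eqref{eq:sq2},
\begin{align*}
\int_0^1p_{t+s}(x)\,ds
&\ge N\int_0^1e^{s\lambda^2}\Bigl(1-\frac1{2t}-\frac{\lambda^2(1-s)^2}t\Bigr)ds\\
&\ge N\bar V(\lambda)-\frac{Ne^{\lambda^2}}t
\Bigl(\frac1{2\lambda^2}+\frac2{\lambda^4}\Bigr)
\ \ge\ N\bar V(\lambda)-\frac{Ne^{\lambda^2}}{12t}.
\end{align*}
For $1\le s\le2$, fact~\eqref{eq:mono} and~\eqref{eq:sq2} at $s=1$ give
$p_{t+s}(x)\ge Ne^{\lambda^2}\sqrt{t/(t+s)}\ge Ne^{\lambda^2}/2$. So the interval
$1\le s\le1+1/(6t)$ makes up the deficit.

\emph{Part (a) for $|x|\le12t$.} For each $\lambda$, equip the support $[-a,b]$
of $v_\lambda$ with the probability density proportional to $e^{\lambda z}$.
Under this law define
\[
z_0(\lambda)=\frac{\mathrm{Cov}(z^2,z)}{2\,\mathrm{Var}(z)},
\]
so that $(z-z_0)^2$ is uncorrelated with $z$. The function $z_0(\lambda)$ is
continuous. It lies in $(-a,b)$, since otherwise $(z-z_0)^2$ would be strictly
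monotone on $[-a,b]$. If $t_0$ is large, the intermediate value theorem gives
$\lambda\in[-7,7]$ with $x=2t\lambda+z_0(\lambda)$. Fix this $\lambda$. Then $a$,
$b$ and $z_0$ are bounded by absolute constants.

Let $q(z)=\min\{(z-z_0)^2,(a+b)^2\}$, which equals $(z-z_0)^2$ on $[-a,b]$. Let
$\bar q$ be its mean under the law above, and put
$g(z)=e^{\lambda z}(q(z)-\bar q)$. We claim that
\begin{equation}\label{eq:cert}
\int_\R(v-v_\lambda)\,g\ \ge\ 0 .
\end{equation}
On $[-a,b]$, the function $g$ is orthogonal to all affine functions. So the
quadratic $(z-z_0)^2-\bar q$ has two zeros $z_1<z_2$ in $(-a,b)$. Thus $g\le0$ on
$[z_1,z_2]$, and $g\ge0$ on the rest of $\R$. The function $v-v_\lambda$ is
convex on $[-a,b]$. Let $l$ be the affine function that agrees with it at $z_1$
and $z_2$. Then $(v-v_\lambda-l)g\ge0$ on $[-a,b]$, and $\int_{-a}^blg=0$.
Outside $[-a,b]$ we have $(v-v_\lambda)g=vg\ge0$. This proves~\eqref{eq:cert}.

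Now $e^{-(z-z_0)^2/(4t)}\le1-q(z)/(4t)+Ct^{-2}$ on $\R$, and
$V(\lambda)\le\bar V(\lambda)=V_\lambda(\lambda)$. We may assume
$4t_0\ge\bar q$. Then~\eqref{eq:sq1} and~\eqref{eq:cert} give
\begin{align*}
\frac{(v*p_t)(x)}N
&\le\Bigl(1-\frac{\bar q}{4t}\Bigr)V(\lambda)-\frac1{4t}\int vg+\frac C{t^2}\\
&\le\int v_\lambda(z)\,e^{\lambda z}\Bigl(1-\frac{(z-z_0)^2}{4t}\Bigr)dz+\frac C{t^2}
\ \le\ \frac{(v_\lambda*p_t)(x)}N+\frac C{t^2}.
\end{align*}
Apply~\eqref{eq:expand} with $c=\frac16+C'/t$, where $C'$ is a large constant and
$t_0\ge2C'$. Since $\chi\le\frac16$, this proves (a).
\end{proof}

\subsection{The upper bound}

Let a pair have excess profile $w$. Given a scale $r>0$, put
\[
v(z)=w(\sqrt r\,z)/\sqrt r,\qquad x=\eps/\sqrt r,\qquad
A=\sqrt r\,e^{\eps/2-rt/4}.
\]
Lemmas~\ref{lem:taylor} and~\ref{lem:heat} become
\begin{equation}\label{eq:scale}
\begin{aligned}
\E_P\,G_{rt}(\eps-Z)-G_{rt}(\eps)&=A\,(v*p_t)(x),\\
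G_{r(t+h)}(\eps)-G_{rt}(\eps)&=A\int_0^he^{-rs/4}p_{t+s}(x)\,ds .
\end{aligned}
\end{equation}
From now on $r=\rho/n$, and $n$ is large enough in terms of $\rho$. In
particular, $r\le\frac12$.

If the pair is $r$-zCDP, then $v\in\mathcal C$. Indeed, $V\le\bar V$ by
Lemma~\ref{lem:W}(b). Also $\Delta^z(P\|Q)$ is convex in $e^z$. In the sense of
distributions this says that $w''-w/4+\mathbf d_0\ge0$, where $\mathbf d_0$ is
the point mass at $0$. Since $w\ge0$, the function $w(z)+|z|/2$ is convex, and so
is $v(z)+|z|/2$.

Let $t\ge t_0$, and let $h=1+1/(6t)+C/t^2\le2$ be the upper limit in
Lemma~\ref{lem:second}(a). By~\eqref{eq:mono},
\[
\int_0^h(1-e^{-rs/4})\,p_{t+s}(x)\,ds\ \le\ r\,p_{t+h}(x)
\ \le\ \int_h^{h+2r}e^{-rs/4}p_{t+s}(x)\,ds .
\]
So Lemma~\ref{lem:second}(a) and~\eqref{eq:scale} give
$\E_PG_{rt}(\eps-Z)\le G_{r(t+h+2r)}(\eps)$ for all real $\eps$. Apply this to
steps $m,m-1,\dots,1$ of a composition, conditioning on the history each time.
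The parameter $t$ grows by at least $1$ at each application, and $2rm\le2\rho$.
Therefore
\begin{equation}\label{eq:upper}
\E\,G_{rt}(\eps-S_m)\le G_{r(t+n+\frac16\log n+C)}(\eps)
\qquad(t\ge t_0,\ 0\le m\le n,\ \eps\in\R).
\end{equation}
Put $T=r(n+\frac16\log n)$. Taking $t=t_0$ and $m=n$, and using
$G_0\le G_{rt_0}$, we get
\begin{equation}\label{eq:upperfinal}
\delta_n(\eps)\le G_{T+Cr}(\eps)\ \text{ for all }\eps\ge0,
\qquad\text{and so}\qquad \mu_n^2/2\le T+Cr .
\end{equation}

\subsection{The lower bound}

\paragraph{The steps.}
Put $r'=4(1-e^{-r/4})$, so that $r(1-r/8)\le r'\le r$. Let $|\lambda|\le1$, and
let $[-a,b]$ be the support of $v_\lambda$. Consider the pair on two outcomes
whose privacy loss takes the values $-a'=-\sqrt{r'}a$ and $b'=\sqrt{r'}b$. Under
$Q$, the second outcome has probability $(1-e^{-a'})/(e^{b'}-e^{-a'})$.
By~\eqref{eq:profile}, the excess profile vanishes outside $[-a',b']$, and on
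this interval
\[
w(z)=\frac{2\sinh\frac{a'+\min\{z,0\}}2\;\sinh\frac{b'-\max\{z,0\}}2}
{\sinh\frac{a'+b'}2}.
\]
Let $\hat v(z)=\sqrt{r'}\,v_\lambda(z/\sqrt{r'})$ be the tent on $[-a',b']$.
Comparison with~\eqref{eq:tent} gives $w\ge(1-Cr)\hat v$. On the interval,
$(w-\hat v)''=w/4\ge0$, and $w-\hat v$ vanishes at both ends, so $w\le\hat v$. By
Lemma~\ref{lem:tent} and the substitution $\sigma=4(1-e^{-s/4})\le s$,
\[
W(\theta)\le\int_0^{r'}e^{\sigma\theta^2}d\sigma\le\int_0^re^{s(\theta^2-1/4)}ds .
\]
So the pair is $r$-zCDP, by Lemma~\ref{lem:W}(a).

\paragraph{The gain of one step.}
Use~\eqref{eq:scale} at scale $r'$. Let $t_0\le t\le3n$ and $h=1+1/(6t)$. Given
$\eps\in\R$, choose $\lambda$ by Lemma~\ref{lem:second}(b). Then
\[
\E_PG_{r't}(\eps-Z)-G_{r't}(\eps)
\ge A(1-Cr)\int_0^hp_{t+s}(x)\,ds-CAt^{-2}p_{3t}(x).
\]
By~\eqref{eq:mono}, the average of $p_{t+s}(x)$ over a final subinterval of
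$[0,h]$ is at least half of its average over $[0,h]$. So for a suitable constant
$C_1$, the first term on the right is at least
\[
A\int_0^{h-C_1r}p_{t+s}(x)\,ds\ \ge\ G_{r't^+}(\eps)-G_{r't}(\eps),
\qquad\text{where } t^+=t+1+\frac1{6t}-C_1r .
\]
Since $r't\le3\rho$, formulas~\eqref{eq:mono} and~\eqref{eq:scale} also give
$At\,p_{3t}(x)\le C(G_{4r't}-G_{3r't})(\eps)$. As $t^+\le3t$, we conclude that
\begin{equation}\label{eq:gain}
\E_PG_{r't}(\eps-Z)\ \ge\
G_{r't^+}(\eps)-Ct^{-3}\bigl(G_{4r't}(\eps)-G_{r't^+}(\eps)\bigr).
\end{equation}

\paragraph{The composition.}
Starting from $t_0$, define $t_{j+1}=t_j^+$ for $0\le j<n$. For large $n$ the
increments lie in $[\frac12,2]$. Summing them gives $t_j=j+O(\log(j+2))$.
Substituting this estimate back into the recursion gives
$t_n=n+\frac16\log n+O(1)$. Thus $r't_n=T+O(r)$.

Fix $\eps\ge0$, and define a mechanism on two adjacent inputs as follows. Step
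$n-j$ uses the binary pair for which~\eqref{eq:gain} holds with $t=t_j$ and with
$\eps-S_{n-j-1}$ in place of $\eps$. It samples from $P$ on the first input and
from $Q$ on the second. This is a valid adaptive choice, because $S_{n-j-1}$ is a
function of the earlier outputs.

Put $u_j=\E\,G_{r't_j}(\eps-S_{n-j})$, so that $u_n=G_{r't_n}(\eps)$. The
derivative $\partial_sG_s(\eps)=p_s(\eps-s)$ is at most $C$ for $s\ge\rho/2$.
Hence~\eqref{eq:upper} and $r'\le r$ imply
\begin{equation}\label{eq:apriori}
\E\,G_{r't}(\eps-S_m)\le u_n+Crt\qquad(t\ge t_0,\ 0\le m\le n).
\end{equation}
Take expectations in~\eqref{eq:gain}, and apply~\eqref{eq:apriori} with $t=4t_j$.
The differences $d_j=u_n-u_j$ then satisfy
\[
d_j\le(1+Ct_j^{-3})\,d_{j+1}+Cr\,t_j^{-2},\qquad d_n=0 .
\]
Because $t_j\ge t_0+j/2$, it follows that $d_0\le Cr$.

It remains to pass from $G_{r't_0}$ to $G_0$. For $s\le1$, Lemma~\ref{lem:heat}
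and~\eqref{eq:mono} give, for every $z\in\R$,
\[
G_s(z)-G_0(z)\le2s\,e^{z/2}p_s(z)\le C\bigl(G_{2s}(z)-G_s(z)\bigr).
\]
Take $s=r't_0$ and $z=\eps-S_n$, and use~\eqref{eq:apriori} with $t=2t_0$. This
gives $u_0-\E\,G_0(\eps-S_n)\le C(d_0+Cr)\le Cr$. Therefore
\begin{equation}\label{eq:lowerfinal}
\delta_n(\eps)\ge\E\,G_0(\eps-S_n)\ge u_n-Cr\ge G_T(\eps)-Cr .
\end{equation}

\paragraph{End of the proof.}
By~\eqref{eq:upperfinal} and~\eqref{eq:lowerfinal},
$\delta_n(\eps)=G_T(\eps)+O(1/n)$, where $T=\rho+\frac{\rho\log n}{6n}$. The
derivative $\partial_s^2G_s(\eps)$ is bounded uniformly in $\eps$ for $s$ near
$\rho$. Expanding at $s=\rho$ gives the stated formula for $\delta_n$. Finally,
$G_{\mu_n^2/2}(0)\ge\delta_n(0)\ge G_T(0)-Cr$. The function $s\mapsto G_s(0)$ is
increasing, and its derivative is bounded away from $0$ near $\rho$. Hence
$\mu_n^2/2\ge T-Cr$, which matches~\eqref{eq:upperfinal}.\qed

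\end{document}
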